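# On Selectivity in Hierarchical Models: A Law for Pooling Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy that pools over translations inherits the symmetries of its first layer. We ask what else it fails to tell apart. For strings ($d=1$) and images ($d=2$) on a blank background, we answer this for every depth and every sequence of window sizes. The size up to which the hierarchy identifies all objects, modulo translations and symmetries of the grid, is within constant factors of the sum of its pooling ranges after the $d$ largest have been discarded. In particular, exactly two local pooling layers are needed for large strings and exactly three for large images, even though no layer ever sees the order of its inputs. For $d$-dimensional arrays the number of layers needed is $\log_2 d+O(1)$. The limitations hold for every pooling function that treats the positions in a window alike. The positive results are attained with a single channel.

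## 1 Introduction

Hierarchical models of recognition alternate feature detection with pooling. Pooling records which features occur in a window and forgets where they occur. This produces invariance, but it may also give two different objects the same representation.

Bouvrie, Rosasco and Poggio [3] named a quantitative account of invariance and selectivity as a central goal, and treated invariance. They showed that if the first layer is invariant to a group, and the pooled translations form unions of orbits, then the whole hierarchy is invariant, whatever the pooling function. Much less is known about selectivity. Smale et al. [10] described the strings identified by max pooling when the patch length grows by one at each layer, so that the depth equals the length of the string (see also [11]). We know of no corresponding published result for images, or for arbitrary patch sizes.

In this paper we treat both, for objects on a blank background. The first layer sees single pixels, and all spatial information must pass through orderless pooling. Nevertheless, three local layers followed by global pooling can determine an image of any given size up to the built-in symmetries, and two cannot. More generally, we find the selectivity of every architecture with square windows, up to absolute constants. To that accuracy, the order of the layers is irrelevant and widening a window never costs selectivity.

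Other completeness results give the model more direct access to position. Anselmi et al. [2] pool templates as large as the image over the whole group. Universality theorems for convolutional networks use filters with spatial structure [13]. Completeness theorems for point clouds use distances or inner products [6, 7]. Our model is closer to locally orderless images [8], and to networks whose only spatial operation is averaging [15].

We borrow several ideas. Nested multisets are the standard way to describe the most discriminative network of a given shape [12]. A wide window computes a summed-area table [5]. Our counterexamples use patterns with equal row and column sums [9], and a parity obstruction in the spirit of Cai, Fürer and Immerman [4]. The counterexample for strings adapts a known ambiguity in reconstruction from prefix and suffix compositions [14] (see also [1]).

The paper is organized as follows. Section 2 defines the model and states the results. Section 3 develops the tools. Section 4 gives the proofs for strings, images and higher-dimensional arrays.

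## 2 Selectivity of a Hierarchical Feature Map

### 2.1 Definition of the Feature Map and Selectivity

Fix a finite alphabet with a blank letter $0$. An *object* is a map $f$ from $\mathbb Z^d$ to the alphabet with finite, nonempty support. It has *size* at most $n$ if its support fits in a cube with $n$ pixels per side. Two objects are *congruent* if they differ by an element of $G=\mathbb Z^d\rtimes R$, where $R$ is the group of signed permutations of the coordinates. Intervals are sets of integers, and inequalities between vectors are coordinatewise.

An *architecture* is a sequence of positive integers $s_1,\dots,s_L$, the *pooling ranges*. Put $S_m=s_1+\dots+s_m$. The *cell* $p\in\mathbb Z^d$ of level $m$ stands for the receptive field $p-[0,S_m]^d$. A cell $q$ of a lower level $l$ lies *under* $p$ if its receptive field is contained in that of $p$, that is, if $q\in p-[0,S_m-S_l]^d$.

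**Definition 1** (Types and signature). *The type of a cell is given by $\tau_0^f(p)=f(p)$ and*

$$\tau_m^f(p)=\text{the multiset of the }\ \tau_{m-1}^f(p-h),\qquad h\in[0,s_m]^d .$$

*A cell is blank if $f$ vanishes on its receptive field. The signature $\operatorname{sig}(f)$ is the multiset of types of the non-blank cells of level $L$.*

Thus there are $L$ local pooling layers and one global one. A *feature* is any function of the type of a cell. The group $G$ acts on the cells of each level by moving their receptive fields. Moving an object and a cell together preserves the type, so congruent objects have equal signatures. We study the converse.

**Definition 2** (Selectivity range). *The selectivity range $\rho$ of an architecture is the largest $n$ such that, over every finite alphabet, objects of size at most $n$ with equal signatures are congruent.*

All our counterexamples are binary, so the results also hold for each fixed alphabet with at least two letters.

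### 2.2 Selectivity and Generalized Pooling

The neural response of [3, 10] is defined recursively. Its coordinate at a template $q$ is obtained by pooling the numbers $\widehat K(f\circ h,q)$ over the translations $h$. Here $\widehat K$ is the normalized inner product of the responses one layer down. Take cubical patches of sides $1,S_1+1,\dots,S_L+1$, and use all translations that fit. As top patch take a canvas that leaves a blank margin of width at least $S_L$ around the objects.

**Proposition 1.** *For any templates, and any pooling function symmetric in its arguments, objects with equal signatures have equal neural responses. Conversely, suppose that the initial kernel tests equality of letters, all patches serve as templates, and pooling takes the mean of the exponentials. Then equal normalized responses imply equal signatures.*

*Proof.* By induction, the response of a patch is a function of its type. This gives the first claim.

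For the second, suppose that at some layer distinct types have distinct normalized responses $\varphi$. The matrix $\exp\langle\varphi,\varphi'\rangle$, indexed by types, is a multiple of a Gaussian Gram matrix, so it is nonsingular. The next response is therefore an injective linear function of the histogram of types. These histograms all have the same mass, so normalization loses nothing. ∎

The signature is thus exactly what the most selective model on a given architecture can see. Let $\sigma_d$ be the sum of the $s_m$ after the $d$ largest are removed, with $\sigma_d=0$ if $L\le d$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $d\in\{1,2\}$ and every architecture,*

$$c\,(1+\sigma_d)\ \le\ \rho\ \le\ C\,(1+\sigma_d).$$

The constants in this uniform statement are far from optimal. Propositions 2–4 give small explicit constants for the main families of architectures.

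Let $L_d$ be the least $L$ such that architectures with $L$ local layers have unbounded selectivity range in dimension $d$.

**Theorem 2.** *We have $L_1=2$ and $L_2=3$. For every $d$,*

$$\log_2 d-3\ <\ L_d\ \le\ \log_2 d+4 .$$

The values of $L_1$ and $L_2$ follow at once from Theorem 1. No width is needed to attain them.

**Corollary 1.** *Code the letters by distinct reals, and let $u_0$ be a coded image of size at most $n$. For $m=1,2,3,$ put*

$$u_m(p)=\sum_{h\in[0,20n]^2}\exp\big(\theta_m u_{m-1}(p-h)\big).$$

*Let $\bar u$ be the value of $u_3$ at blank cells. For almost every $(\theta_1,\dots,\theta_4)$, the single number $\sum_p\big(e^{\theta_4u_3(p)}-e^{\theta_4\bar u}\big)$ determines the image up to congruence.*

*Proof.* A nonzero real exponential sum has finitely many real zeros, and only finitely many types and signatures occur. Given the earlier parameters, all but finitely many $\theta_m$ therefore make $u_m$ injective on types. Likewise, all but finitely many $\theta_4$ make the output injective on signatures. Now apply Proposition 3 below. ∎

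## 3 A Framework for Analyzing Selectivity

### 3.1 Reading a Hierarchy from Its Boundary

A *block* is a run of consecutive layers $l+1,\dots,m$. Its *total range* is $S=S_m-S_l$, and its *weights* are defined by

$$\sum_j b(j)z^j=\prod_{l<k\le m}(1+z+\dots+z^{s_k}),\qquad B(h)=\prod_{i=1}^d b(h_i).$$

We have $b(0)=1$, and $b$ is positive exactly on $[0,S]$. It is symmetric and unimodal, since convolution preserves this class of sequences. Write $c_k=b(0)+\dots+b(k-1)$. Let $e(a)$ be the standard basis vector of a non-blank letter $a$, and put $e(0)=0$.

**Lemma 1.**

1. *The signature determines the multiset of non-blank types at every level.*
2. *For a block as above, $\tau_m(p)$ determines the weighted histogram $\sum_h B(h)\,\delta_{\tau_l(p-h)}$. In particular it determines the set of types of level $l$ under $p$.*
3. *The values of $B*e(f)$ on $\{q:q\le p\}$ determine $f$ on that set.*
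4. *If $\tau_m^f$ and $\tau_m^{f'}$ are congruent as objects over the alphabet of types, then $f$ and $f'$ are congruent.*

*Proof.* For (1), every cell of level $m-1$ lies under exactly $(s_m+1)^d$ cells of level $m$. For (2), flatten the nested multisets. For (3), consider a minimal point at which two objects differ, and use $B(0)=1$. For (4), every symmetry of the grid of cells is induced by an element of $G$. We may therefore assume $\tau_m^f=\tau_m^{f'}$, and apply (2) and (3). ∎

By part (1), $\rho\ge1$, and adding layers on top never decreases $\rho$.

Near the boundary of an object, pooled features are monotone. The next lemma then recovers the order that pooling discards.

**Lemma 2** (Sorting). *Let $a_0\ge a_1\ge\dots\ge a_S\ge0$ be vectors, and let $\beta(0),\dots,\beta(S)$ be known positive weights. Then $\sum_{j:\,a_j\ne0}\beta(j)\delta_{a_j}$ determines the sequence.*

*Proof.* List the distinct values in decreasing order. Each occupies a run of consecutive indices, starting where the previous run ends. Its mass determines the length of the run. ∎

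### 3.2 A Parity Obstruction

The following lemma shows how invariance can force a loss of selectivity.

**Lemma 3.** *Let $f_\varepsilon$, $\varepsilon\in\{\pm1\}^k$, be objects. Suppose that changing an even number of signs gives a congruent object. Suppose also that the type of each cell of level $L$ depends on at most $k-1$ of the signs. Then all the $f_\varepsilon$ have the same signature.*

*Proof.* Regard the signature as a vector of multiplicities. By invariance it has the form $N_0+N_1\varepsilon_1\cdots\varepsilon_k$. It is also a finite sum, over cells, of functions that each omit a variable. Multiplying by $\varepsilon_1\cdots\varepsilon_k$ and averaging over $\varepsilon$ gives $N_1=0$. ∎

## 4 Analysis of Specific Domains

In the proofs of selectivity, $f$ and $f'$ are objects of size at most $n$ with equal signatures. Primes mark quantities belonging to $f'$. By Lemma 1(1), every non-blank type of $f$ also occurs in $f'$.

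### 4.1 Strings

**Proposition 2.** *Let $d=1$. If the layers can be cut into a first block of total range at least $2n$ and a second of total range at least $n$, then $\rho\ge n$. This holds whenever $\sigma_1\ge3n$.*

*Proof.* Let both supports start at $0$. After the first block, the non-blank cells form an interval of more than $n$ cells. Let $b$ and $S$ be the weights and total range of the second block. Under the top-level cell $n-1$ of $f$, the cells of this interval have total weight $c_n$.

Take a cell $p'$ of $f'$ with the same type. The offsets $j\in[0,S]$ for which $p'-j$ is non-blank after the first block form an interval $J$ of weight $c_n$. By symmetry and unimodality, any $n$ consecutive weights in $[0,S]$ sum to at least $c_n$. Hence $|J|\le n$. So $J$ contains an end of $[0,S]$, and then $|J|=n$. After reflecting $f'$ if necessary, $p'=n-1$.

Let $I$ be the convolution of $e(f)$ with the weights of the first block. It is a feature, and it is nondecreasing on $[0,n-1]$. Lemmas 1(2) and 2 give $I=I'$ on this interval. Lemma 1(3) gives $f=f'$.

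For the last claim, cut after the first $m$ with $S_m\ge2n$. If the remaining total were less than $n$, the layers other than $m$ would have total less than $3n$. ∎

### 4.2 Images

Unless stated otherwise, we translate each object so that its support lies in $[0,n-1]^2$ and meets both axes. We restore this normalization after applying a symmetry. Put

$$U=\operatorname{supp}f+\mathbb N^2,\qquad D(p)=\{q\in U:q\le p\},$$

where $\mathbb N$ includes $0$. We treat two kinds of architecture, and then show that together they suffice.

**Proposition 3** (Three wide layers). *Let $d=2$. If $s_1,s_l,s_m\ge20n$ for some $1<l<m$, then $\rho\ge n$.*

*Proof.* **Features.** A type of level $1$ is a vector counting non-blank letters. Define three further features.

- At level $l-1$, let $I(p)$ be the coordinatewise maximum of these vectors over the cells under $p$.
- At level $l$, form the histogram of nonzero values of $I$ in the window. At level $m-1$, let $M(p)$ be the coordinatewise maximum of these histograms over the cells under $p$.
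- At level $m$, let $Z(p)$ be the histogram of nonzero values of $M$ in the window.

If two levels coincide, the maximum is over one cell. For $p\le(20n,20n)$ the wide windows contain all of $D(p)$, and each maximum is attained at $p$. Hence

$$I(p)=\sum_{q\le p}e(f(q)),\qquad M(p)=\sum_{q\in D(p)}\delta_{I(q)},\qquad Z(p)=\sum_{q\in D(p)}\delta_{M(q)}. \tag{1}$$

**Locating a cell.** Let $E=\sum_q e(f(q))$, which is the same for $f'$. Let $(\alpha,\beta)$ be the upper right corner of the bounding box of $f$.

For each letter that occurs, the cells where $I$ attains its full count form a rectangle. Intersecting these, $\{I=E\}$ is a rectangle with lower left corner $(\alpha,\beta)$ and sides longer than $19n$. The multiplicity of $E$ in $M(p)$ is therefore, at every cell, a product $t_1(p_1)t_2(p_2)$. Each $t_i$ is a trapezoid

$$1,2,\dots,H_i,\dots,H_i,\dots,2,1,\qquad H_i\ge19n,$$

starting at $\alpha$ or $\beta$ respectively. Indeed, the overlap of two intervals has this form, and a running maximum only lengthens the plateau.

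Fix $v\in[7n,7n+8]$. Among the elements of $Z(\alpha,\beta+v-1)$, the positive multiplicities of $E$ are $1,2,\dots,v$, each occurring once. Take a cell $p'$ of $f'$ with the same type. Its window meets the support of $t_1't_2'$ in a rectangle $J_1\times J_2$.

The value $1$ occurs once, so each $J_i$ contains exactly one end of its trapezoid. The value $2$ occurs once, so one of the $J_i$ is a single point. The other then has $v$ points. Thus a symmetry $g\in R$ moves $p'$ to the cell $(\alpha',\beta'+v-1)$, where $(\alpha',\beta')$ now refers to $gf'$.

**Isolating a strip.** There are nine values of $v$ and eight symmetries. So two values $v_1<v_2$ give the same $g$. Replace $f'$ by $gf'$, and translate it so that $(\alpha',\beta')=(\alpha,\beta)$. Subtract the two equalities between values of $Z$. By (1), the nonzero values of $M$ and $M'$ form the same multiset on the strip

$$x\le\alpha,\qquad \beta+v_1\le y\le Y:=\beta+v_2-1 .$$

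Counting these values shows that $f$ and $f'$ have the same leftmost column.

On the non-blank part of the strip, the mass $|M(x,y)|=|D(x,y)|$ increases strictly in lexicographic order. This is clear within a column. Passing from the top of one column to the bottom of the next loses at most $7n$ cells and gains more than $v_1\ge7n$. The same holds for $f'$. Sorting by mass therefore gives $M(x,Y)=M'(x,Y)$ for all $x\le\alpha$.

**Decoding.** The difference $M(x,Y)-M(x-1,Y)$ is the histogram of the nonzero values in the monotone column $I(x,y)$, $y\le Y$. By Lemma 2, $I=I'$ on $\{q\le(\alpha,Y)\}$. Taking mixed differences gives $f=f'$. ∎

Narrow layers do not give unweighted counts over a whole object, so they need a different way to locate cells.

**Proposition 4** (Six blocks). *Let $d=2$. If the layers can be cut into six blocks, each of total range at least $6n$, then $\rho\ge n$.*

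*Proof.* Call the level at the end of the $i$-th block *stage $i$*. Let $K=\{p\le(3n,3n)\}$. At every stage, the non-blank cells in $K$ are those of $U$. The non-blank cells of any earlier stage under $p\in K$ are those of $D(p)$.

**Marking the boundary.** Let $b$ and $c_k$ refer to the second block. At stage 2, let $A(p)$ be the weighted number of non-blank cells of stage 1 under $p$. On $U\cap K$ we have $A(p)=\sum_hB(h)1_U(p-h)$, which is strictly increasing in each coordinate.

Call a cell of stage 3 *good of index $k$* if $1\le k\le n+2$ and the set of positive values of $A$ under it is $\{c_1,\dots,c_k\}$. For a non-blank cell $p$ of stage 4, put $\kappa(p)=k$ if all non-blank cells of stage 3 under it are good and their largest index is $k$. In all other cases put $\kappa(p)=0$. We claim:

- (a) For $p\in K$ and $1\le k\le n+2$, we have $\kappa(p)=k$ exactly when $D(p)$ is a horizontal or vertical segment of $k$ cells.
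- (b) Any cell with $\kappa>0$ can be moved into $K$ by a symmetry of the grid, applied together with the object.

For (a), a segment of $j$ cells gives $A=c_j$, which proves one direction. Suppose that $D(p)$ is nonempty and not a segment. Take a minimal $r\in D(p)$ for which $D(r)$ is not a segment. Then $r-D(r)$ is a Young diagram that becomes a segment when its first row, or its first column, is deleted. So it is a $2\times2$ square or a hook.

For the square, the values of $A$ are $c_1,c_2,c_2^2$. Here $c_2^2>c_3$, because $b(2)\le b(1)(b(1)+1)/2\le b(1)^2$. For a hook whose arms have $i\ge j\ge2$ cells, counting the corner, the values are $c_1,\dots,c_{i-1}$ and $c_i+c_j-1>c_i$. In both cases $r$ is not good, so $\kappa(p)=0$.

For (b), let $\kappa(p)>0$. Then $A$ takes at most $n+2$ positive values under $p$, and $A(q)=1$ for some $q$ under $p$. Take a support point in the receptive field of $q$. It must be a corner of that field, since otherwise it would lie in two cells of stage 1 under $q$. Reflect so that it is the upper right corner. Then $q\in\operatorname{supp}f$, and the whole rectangle from $q$ to $p$ lies under $p$. If $p\notin K$, this rectangle contains a segment of $U\cap K$ with at least $2n+2$ cells. These have distinct values of $A$, a contradiction.

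Let $(0,y_0)$ be the lowest support point in column $0$, and $(x_0,0)$ the leftmost in row $0$. By (a), for $k\in\{n+1,n+2\}$ the cells of $K$ with $\kappa=k$ are exactly

$$(0,\,y_0+k-1)\quad\text{and}\quad(x_0+k-1,\,0). \tag{2}$$

**Locating a row.** At stage 5, let $V(p)$ be the maximum of $\kappa$ under $p$. Put $Y=y_0+n$, and consider the cell $p=(n-1,Y)$ of stage 6. The cells under it with $V=n+1$ are exactly $(x,Y)$ for $0\le x<n$. Their types are distinct, and can be ordered from left to right, because the maximum of $A$ under $(x,Y)$ is $A(x,Y)$.

Take a cell $p'$ of $f'$ with the same type as $p$. Under it there is a cell with $\kappa=n+1$, and none with $\kappa=n+2$. By (b) and (2), after a symmetry the former is $(0,Y')$, where $Y'=y_0'+n$. The absence of the value $n+2$ forces $p_2'=Y'$, and then $p_1'\le x_0'+n$. In particular $p'\in K$.

The cells $(x,Y')$ with $0\le x\le p_1'$ have $V=n+1$ and distinct types. Hence $p_1'\le n-1$. By (2) they are then the only cells under $p'$ with $V=n+1$, so $p_1'=n-1$. Ordering them shows that, for $0\le x<n$, the stage 5 type of $(x,Y)$ in $f$ equals that of $(x,Y')$ in $f'$.

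**Decoding.** Let $I$ be the convolution of $e(f)$ with the weights of the first block. It is a feature of stage 1, and it is nondecreasing on $K$, since these weights are nondecreasing up to $3n$. Let $\gamma$ denote the weights of blocks 2 to 5 taken together. By Lemma 1(2), the type of $(x,Y)$ determines

$$\sum_{i\ge0}\gamma(i)\,\nu_{x-i},\qquad\text{where}\quad \nu_x=\sum_{j\ge0:\ I(x,Y-j)\ne0}\gamma(j)\,\delta_{I(x,Y-j)} .$$

Since $\gamma(0)=1$ and $\nu_x=0$ for $x<0$, we recover every $\nu_x$ with $x<n$. Lemma 2 gives $I(x,Y-j)=I'(x,Y'-j)$ for $x<n$ and $j\ge0$. By Lemma 1(3), $f'$ is a translate of $f$. ∎

*Proof of the lower bound in Theorem 1.* For $d=1$ it follows from Proposition 2 and $\rho\ge1$. For $d=2$ it suffices to show that $\sigma_2\ge222\cdot200^5\,n$ implies $\rho\ge n$.

Scan the layers upwards, closing a block as soon as its total reaches $6n$. If six blocks close, apply Proposition 4. Otherwise, remove the last layer of each closed block. At most five layers are removed, and the rest have total less than $36n$.

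Consider the six intervals $(t,200t]$ with $t=37n\cdot200^j$, $0\le j\le5$. One of them contains no $s_m$. For this $t$, the layers with $s_m\le t$ have total less than $36n+5t\le6t-n$. Since $\sigma_2\ge6t$, at least three layers have range greater than $200t$.

The layers below the first of these turn $f$ and $f'$ into objects of size at most $6t$ over an alphabet of types. Proposition 3, applied to the remaining layers, shows that these objects are congruent. Lemma 1(4) completes the proof. ∎

### 4.3 Strings and Images That Cannot Be Separated

**Proposition 5.** *For $d\in\{1,2\}$ and every architecture, there are non-congruent binary objects of size $O(1+\sigma_d)$ with equal signatures.*

*Proof.* **Choice of scale.** Consider the $d$ largest ranges and, if $d=2$, the absolute value of their difference. Missing ranges count as $0$. For some $t=1000^j(1+\sigma_d)$ with $0\le j\le3$, none of these numbers lies in $(t,1000t]$.

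Call a layer *wide* if its range exceeds $1000t$, and *narrow* otherwise. There are at most $d$ wide layers, and the narrow ones have total at most $3t$. Put $a=2t$.

In this proof we index cells by the centers of their receptive fields, and use the maximum norm. A layer of range $s$ then reaches distance $s/2$. All narrow layers together reach less than $a$.

**The objects.** For $d=1$, let

$$P^+=\{-3a,a,3a\},\qquad P^-=-P^+,\qquad u_j=20aj\quad(j=1,2).$$

Let $\Gamma=\{\pm1\}$, and let $\chi_1=\chi_2$ be its nontrivial character.

For $d=2$, let

$$P^+=\{\pm(3a,a),\ \pm(-a,3a)\},\qquad u_j=20a\,(2j-1,\,2j)\quad(j=1,2,3).$$

The set $P^+$ is a pinwheel of four dots. Reflection in either diagonal maps it to the opposite pinwheel $P^-$. Both project onto $\{\pm a,\pm3a\}$ on each axis. Let $\Gamma$ be the group of order four generated by the two diagonal reflections, and let $\chi_1,\chi_2,\chi_3$ be its nontrivial characters.

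In both cases, for $\varepsilon\in\{\pm1\}^{d+1}$, let $f_\varepsilon$ be the indicator of

$$\bigcup_{j=1}^{d+1}\ \bigcup_{g\in\Gamma}\ g\big(u_j+P^{\chi_j(g)\varepsilon_j}\big).$$

We call these sets *motifs*. Each is a translate of $P^+$ or $P^-$ and depends on one sign. In every coordinate, the centers of two distinct motifs differ by at least $20a$ and at most $240a$. The objects have size at most $500t$.

An element $g\in\Gamma$ multiplies each $\varepsilon_j$ by $\chi_j(g)$. This gives exactly the even sign changes. All bounding boxes are centered at the origin, so any congruence between two of the objects is linear. For $d=2$ it must preserve the union of the first and third quadrants, and so lies in $\Gamma$. Thus objects with different products $\prod_j\varepsilon_j$ are not congruent.

By Lemma 3, it remains to show that each top-level type depends on at most $d$ motifs. Below the first wide layer, the non-blank types form disjoint, identical, $R$-symmetric spots around the dots. If there is no wide layer, we are done.

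**The first wide layer.** Let its range be $s$. The non-blank part of a histogram is a sum of contributions from the spots. Flipping the motif centered at $u$ changes nothing unless, in every coordinate, an edge of the window is within $4a$ of $u$. For $d=1$ this holds because the two motifs have equally many dots. For $d=2$ it holds because they have the same projections.

After the narrow layers that follow, the flip therefore changes types only in the cubes of radius $5a$ about the points

$$u+\tfrac s2\eta,\qquad\eta\in\{\pm1\}^d. \tag{3}$$

These cubes are disjoint for distinct motifs. This settles the case of one wide layer.

**The second wide layer.** Now $d=2$. We first show that a flip only permutes the types within each square (3).

Consider the cells of the first wide layer within $6a$ of $u+\frac s2\eta$. Every other motif lies wholly inside all their windows or wholly outside all of them. Near $u$, each window is a quadrant opening in the direction $\eta$. The diagonal reflection fixing $\eta$ permutes these quadrants and exchanges $P^+$ and $P^-$. So the flip reflects the array of types on this square of radius $6a$. The following narrow layers commute with the reflection, which proves the claim on the square of radius $5a$.

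Let the second wide layer have range $s'$. A flip can affect one of its histograms only if the window contains part, but not all, of a square (3). So a top-level cell $p$ can depend on the motif at $u$ only if

$$|p_i-u_i-\lambda|\le6a\quad\text{for some coordinate $i$ and some }\lambda=\tfrac12(\pm s\pm s'),$$

where $u_i$ here denotes the $i$-th coordinate of $u$. Two values of $\lambda$ differ by at most $a/2$ or by more than $500a$. For each $i$, at most one motif can therefore satisfy this condition. Hence $p$ depends on at most two motifs. ∎

This completes the proof of Theorem 1.

### 4.4 Arrays of Higher Dimension

The next two propositions complete Theorem 2. Both rest on the fact that a layer can double the number of places at which a window edge meets the object. About $d$ such places are needed to tell the coordinate axes apart.

**Proposition 6.** *Let $k=\lceil\log_2(d+1)\rceil$. For every $n$, some architecture with $k+3$ local layers has $\rho\ge n$.*

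*Proof.* Normalize objects so that the upper corner of the bounding box is the origin. Put $Q=n+k+1$, and take $s_m=2^{m-1}Q-1$ for $m\le k$. These layers have total $S=(2^k-1)Q-k$. Let $B$ be their weights, and put $F=B*e(f)$.

Let $\nabla$ be the product of the backward differences in all $d$ directions. Since $\prod_{m\le k}(1-z^{2^{m-1}Q})=\sum_{0\le j<2^k}\pm z^{jQ}$, we have

$$\nabla^kF(q)=\sum_{j\in[0,2^k-1]^d}\pm\, e\big(f(q-jQ)\big). \tag{4}$$

The copies of $f$ in (4) have disjoint supports.

Put $N=S+Q$. Choose an integer $w>dN$ at which the finitely many distinct polynomials $\prod_i(w-u_i)$, $u\in[0,dN]^d$, take distinct values. If $u\in[0,N]^d$ and $u'\in[0,w]^d$ give the same product, then

$$1-\frac{dN}{w}\ \le\ \prod_i\Big(1-\frac{u_i'}w\Big)\ \le\ 1-\frac{\max_iu_i'}{w}.$$

So $u'\in[0,dN]^d$, and $u'$ is a permutation of $u$.

Take $s_{k+1}=10w$, $s_{k+2}=w-1$ and $s_{k+3}=Q-1$. At level $k+1$, let $I$ be the sum of $F$ over the window. It equals $\sum F=\sum F'$ exactly on a box with lower corner $(S,\dots,S)$ and sides longer than $5w$.

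Index the cells of level $k+2$ by the lower corners $q$ of their windows. The number of cells of that box in such a window is a feature. It equals $\prod_i(w-u_i)$, where $u_i\in[0,w]$ is the overhang in direction $i$. Consider the cube

$$X=Q\cdot(0,1,\dots,d-1)+[-Q+1,0]^d .$$

For $q\in X$ the overhangs are $u_i=S-q_i\in[1,N]$, and they lie in disjoint intervals for different $i$. The type of $q$ determines their multiset. It also determines the coordinatewise minimum of $I$ over the window, which is $I(q)=\sum_{z\le q}F(z)$.

The cube $X$ is a window of the last layer. Let $X'$ be a window of $f'$ with the same type. All its cells have all overhangs in $[1,N]$. After reflections, $X'$ is therefore near the lower corner of the box, and its overhangs are also given by $S-q_i$. Comparing the cells of least total overhang shows that, after permuting coordinates, $X'=X$.

The multiset of overhangs identifies a cell within $X$, so $I=I'$ on $X$. Apply $\nabla^{k+1}$ and use (4) with $j=(0,1,\dots,d-1)$. The cube $X$ contains that copy of $[-n+1,0]^d$, together with the $k+1$ preceding cells in each direction. Hence $f=f'$. ∎

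**Proposition 7.** *If $d\ge2^{L+3}$, then every architecture with $L$ local layers has $\rho<3^{L+1}d$.*

*Proof.* Put $C_0=[1,d]$ and $C_m=C_{m-1}\cup(C_{m-1}+s_m)$. The set $C_L-C_L$ contains $[1-d,d-1]$ and has fewer than $2d\,3^L$ elements. So there is a $t\in[d,2d\,3^L]$ for which $C_L$ and $C_L+t$ are disjoint.

Let $P^+$ and $P^-$ be the sets of even and odd rearrangements of the point $(1,\dots,d)$. Let $f_{\varepsilon,\eta}$ be the indicator of $P^\varepsilon\cup(P^\eta+(t,\dots,t))$. Its size is $t+d\le3^{L+1}d$.

The support lies in two opposite orthants about the center of the bounding box. A congruence between two of these objects is therefore a permutation of coordinates, possibly composed with the central reflection. Both preserve $\varepsilon\eta$, so $f_{+,+}$ and $f_{-,+}$ are not congruent.

Put $a_m=2^{m+2}$. We prove by induction on $m\le L$ that

- if at least $a_m$ coordinates of $p$ lie outside $C_m$, then $\tau_m(p)$ does not depend on $\varepsilon$;
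- if at least $a_m$ coordinates of $p$ lie outside $C_m+t$, then $\tau_m(p)$ does not depend on $\eta$.

Both are clear for $m=0$. The two inductive steps are the same, and we give the first.

Call a cell $q$ of level $m-1$ *exceptional* if fewer than $a_{m-1}$ of its coordinates lie outside $C_{m-1}$. The types of other cells do not depend on $\varepsilon$. An exceptional cell has at least $a_{m-1}$ coordinates in $C_{m-1}$, hence outside $C_{m-1}+t$. Its type does not depend on $\eta$. For every transposition $\pi$ of coordinates, we get

$$\tau_{m-1}^{-\varepsilon,\eta}(q)=\tau_{m-1}^{-\varepsilon,-\eta}(q)=\tau_{m-1}^{\varepsilon,\eta}(\pi q). \tag{5}$$

Suppose that $J=\{i:p_i\notin C_m\}$ has at least $a_m$ elements. The complement of $C_m$ consists of at most $2^m+1$ maximal intervals. As $p_i$ moves within one of them, the set $[p_i-s_m,p_i]\cap C_{m-1}$ does not change.

For an exceptional $q$ under $p$, let $W(q)=\{i:q_i\in C_{m-1}\}$. Then $|W(q)\cap J|\ge2^{m+1}+1>2^m+1$. So two indices $i,i'\in W(q)\cap J$ have $p_i$ and $p_{i'}$ in the same interval. Choose such a pair as a function of the set $W(q)$, and let $\pi$ transpose it.

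Then $\pi q$ lies under $p$, and $W(\pi q)=W(q)$. Thus $q\mapsto\pi q$ is an involution of the exceptional cells under $p$. By (5), $\tau_m(p)$ does not depend on $\varepsilon$.

For the global layer, use the same argument at level $L$, transposing the first two indices in $W(q)$. This is possible because $d\ge2a_L$. Hence $f_{+,+}$ and $f_{-,+}$ have equal signatures. ∎

We end with two examples showing that counting and the blank background are both needed.

**Example 1** (Max pooling). *Applied to single pixels, max pooling retains at most the set of letters in a window. Draw the four and the five of a die on a $3\times3$ grid. Every window containing the center also contains a corner dot and a blank edge pixel. So no max pooling hierarchy starting from pixels separates these two images, at any depth.*

**Example 2** (Textures). *Suppose that $s_m\ge2S_{m-1}+3$. Take two binary strings of period $s_m+1$, each with two dots per period, at distance $S_{m-1}+1$ in one and $S_{m-1}+2$ in the other. They are not congruent, yet all their cells of level $m$ have one and the same type. To separate all periodic patterns, receptive fields can therefore at most triple from one layer to the next.*

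## 5 Conclusion

For isolated strings and images, the selectivity of a pooling hierarchy is governed by one number: its total pooling range, less the largest range for strings and the two largest for images. Up to that scale, the hierarchy identifies only objects related by its built-in symmetries. Beyond it, there are objects that no choice of templates or symmetric pooling function can separate. The depth required depends on the dimension of the grid and not on the size of the objects.

These results concern exact separation. They do not bound the margin by which objects are separated, and the corresponding law under noise or clutter remains open.
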